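# The Best Approximation Ratio of Penalty Replanning with Pairwise Rendezvous Constraints on Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bhattacharya, Kumar and Likhachev coordinate robots by letting one robot at a time replan against weighted penalties on pairwise constraints. Their optimality guarantee requires suitable directions for changing the weights, and they leave open when such directions exist. We characterize what the best nonnegative weights can achieve in minimum-length planning on graphs, when each pair of robots has at most one rendezvous and speed limits do not bind. Up to constant factors and a polynomial change of size, the best worst-case approximation ratio equals the integrality gap of the metric relaxation of 0-extension. In particular, there are instances with $N$ robots on which every choice of weights, replanning order and tie-breaking loses a factor $\Omega(\log^{2/3}N)$. Replanning $b$ robots jointly still loses $\Omega(\log^{2/3}N/\log 2b)$. Conversely, centrally chosen weights and ties achieve $O(\log N/\log\log N)$ in general, $O(1)$ on planar graphs, and $O(\log N)$ when weights may only increase.**

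## I. Introduction

Planning in the joint state space of many robots is rarely practical. A common alternative replaces the coupling constraints by penalties and replans one robot at a time. Bhattacharya, Kumar and Likhachev [1] develop this method for pairwise constraints and apply it to rendezvous planning by graph search. Their iterates minimize the penalized team cost as long as the weights follow *separable optimal flows*, and they close by asking when suitable directions exist. Related methods increase penalties to avoid collisions [2] or replan small groups of robots [13].

It is classical that minimizing one block at a time can stall on a nonsmooth objective [15]. Such examples concern a fixed objective, whereas the method of [1] can change its objective at every iteration. A better rule for the weights might therefore reach the optimum, or at least come within a constant factor of it.

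We show that no such rule exists for rendezvous planning on general graphs, under the assumptions of Section II. This holds even if the rule knows the optimum, may lower weights to zero, and may run for any length of time. We also show that our lower bound is the best possible up to constants and a polynomial change in the number of robots.

The governing quantity comes from the 0-extension problem of Karzanov [10], in which the vertices of a graph are assigned to terminals so as to minimize total edge length. The integrality gap of its metric relaxation was bounded in [3, 6, 14], and we use those bounds as given. Our contribution is a pair of reductions between this gap and the plans that penalty replanning can reach. The first builds an environment whose useful meeting places no small group of robots will enter, whatever the weights. The second uses the weights to pass locations from robot to robot.

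The random layering in our proofs is due to Călinescu, Karloff and Rabani [3]; see also Lee and Naor [12]. Assignments with connected classes, which we use for increasing weights, were studied by Englert et al. [5].

## II. Problem Definition

### A. The Optimization Problem

The environment is a finite connected undirected graph with positive edge lengths, vertex set $M$ and shortest-path metric $d$. Robot $i\in\{1,\dots,N\}$ has a start $s_i$ and a goal $g_i$. A time-ordered list of *meetings* is given, each involving two robots.

A trajectory $\pi_i$ is a sequence of *waypoints* in $M$: first $s_i$, then one waypoint for each meeting of robot $i$, then $g_i$. Its cost $c_i(\pi_i)$ is the sum of the distances between consecutive waypoints. If $i$ and $j$ take part in meeting $\tau$, put
$$\Omega_{ij}(\pi_i,\pi_j)=d(\pi_i(\tau),\pi_j(\tau)).$$
For other pairs put $\Omega_{ij}=0$. A plan is *feasible* if all $\Omega_{ij}$ vanish. We write $\mathrm{OPT}$ for the least value of $\sum_i c_i(\pi_i)$ over feasible plans.

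### B. Problem Assumptions

1. Each pair of robots meets at most once.
2. Waiting is free and collisions are ignored. There is enough time between waypoints that speed limits do not bind.
3. Penalty weights are nonnegative.

This is the discrete setting of [1, Section V-B] on a general graph, with rendezvous distance zero and graph distance in the penalty. By Assumption 2, a search in space and time reduces to a choice of waypoints. We do not treat the smooth setting of [1], or its restarts with blocked homotopy classes.

## III. The Algorithm

Figure 1 shows the algorithm of [1] with all its choices left open. We also allow up to $b$ robots to replan jointly. The original method has $b=1$.

> 1. Give each robot $i$ a minimizer of $c_i$.
> 2. Repeat:
>    - choose weights $W_{ij}\ge0$ and a set $B$ of at most $b$ robots;
>    - keeping the other robots fixed, replace $(\pi_i)_{i\in B}$ by a minimizer of $\sum_i c_i(\pi_i)+\sum_{\{i,j\}}W_{ij}\,\Omega_{ij}(\pi_i,\pi_j)$.

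Fig. 1. Penalty replanning.

A *run* is any finite execution, with any choices among tied minimizers. It may continue past a feasible iterate. Runs therefore cover every rule for step directions, step sizes and robot order that keeps the weights nonnegative.

## IV. Theoretical Analysis

### A. Notations and preliminaries

Let $(Y,\delta)$ be a finite metric space with a nonempty set $K\subseteq Y$ of *terminals*. A *retraction* is a map $f:Y\to K$ that fixes $K$. Let $\gamma(Y,K)$ be the least $\beta\ge 0$ for which some random retraction satisfies
$$\mathbb E\,\delta(f(u),f(v))\le\beta\,\delta(u,v)\qquad\text{for all }u,v\in Y.$$
For $|Y|\ge 2$, the minimax theorem gives
$$\gamma(Y,K)=\max_{w}\ \frac{\min_f\sum_{\{u,v\}} w_{uv}\,\delta(f(u),f(v))}{\sum_{\{u,v\}} w_{uv}\,\delta(u,v)},\tag{1}$$
where $w$ ranges over nonzero nonnegative weights on pairs of distinct points.

Let $\gamma(n)$ be the supremum of $\gamma(Y,K)$ over $|Y|\le n$. By (1), this is the worst integrality gap of the metric relaxation of 0-extension on $n$ vertices. We use four known results.

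- **(F1)** $\gamma(n)=O(\log n/\log\log n)$ [6]. For subsets of planar graph metrics, $\gamma(Y,K)=O(1)$ [3, 11].
- **(F2)** $\gamma(n)=\Omega(\log^{2/3}n)$ [14, Theorem 1.1]. The instances there have $k$ terminals and $2k$ vertices.
- **(F3)** Consider a graph of treewidth at most $b$ with nonnegative edge lengths, and let $R>0$. It has a random partition into clusters of diameter at most $R$ that cuts each edge of length $\ell$ with probability at most $\sigma_b\ell/R$. Here $1\le\sigma_b=O(\log 2b)$ [8, Theorem 2]. For a path, randomly shifted intervals give $\sigma_1=1$.
- **(F4)** Every $n$-point metric $d$ has a random ultrametric $\hat d\ge d$ with $\mathbb E\,\hat d(u,v)\le O(\log n)\,d(u,v)$ for all $u,v$ [7].

### B. Theorems

**Definition 1:** [*Best Achievable Ratio*] For an instance with $\mathrm{OPT}>0$, take the least cost of a feasible iterate over all runs and divide it by $\mathrm{OPT}$. Let $\rho_b(N)$ be the supremum of this ratio over instances with at most $N$ robots.

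**Theorem 1:** [*Lower Bound for Every Run*] There is an absolute constant $c>0$ with the following property. For all $n\ge2$ and $b\ge1$ there is an instance with unit edge lengths, at most $2^{23}n^{16}$ robots and $\mathrm{OPT}>0$, in which every feasible iterate of every run costs at least
$$\frac{c\,\gamma(n)}{\log 2b}\cdot\mathrm{OPT}.$$

*Proof:* See Appendix A. ■

A feasible plan that minimizes the penalized team cost is optimal. So for large $n$, no choice of directions on these instances maintains the global minimality of [1, Theorem 1] until feasibility is reached. This is consistent with the theorems of [1], which assume that suitable directions exist. Theorem 1 shows that on general graphs no substitute for those directions gives even a constant-factor guarantee.

**Theorem 2:** [*Converse*] Every instance with $N\ge3$ robots has a run with $b=1$ and $O(N^3)$ iterations that reaches a feasible plan of cost at most $3\gamma(N^2)\cdot\mathrm{OPT}$. If the environment is planar, the cost can be made $O(1)\cdot\mathrm{OPT}$.

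*Proof:* See Appendix B. ■

**Corollary 1:** [*Characterization*] There is $c'>0$ such that, for all large $N$,
$$c'\,\gamma(\lfloor N^{1/39}\rfloor)\ \le\ \rho_1(N)\ \le\ 3\,\gamma(N^2).$$
Moreover, uniformly in $b$,
$$\Omega\!\left(\frac{\log^{2/3}N}{\log 2b}\right)\le\rho_b(N)\le O\!\left(\frac{\log N}{\log\log N}\right).$$

*Proof:* Use $2^{23}n^{16}\le n^{39}$ for $n\ge2$, the inequality $\rho_b\le\rho_1$, and (F1) and (F2). ■

Any improved estimate of $\gamma$ thus carries over to $\rho_1$. Chen and Zhu [4] recently obtained a gap of $\Omega(\log^{1-\varepsilon}k)$ for a stronger relaxation, where $k$ counts only terminals. If that gap is attained with polynomially many vertices, Corollary 1 gives $\rho_1(N)=\Omega(\log^{1-\varepsilon}N)$. We have not verified this size condition and do not use their result.

The run in Theorem 2 lowers weights and may pass through expensive feasible plans. Both features can be avoided at a small loss.

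**Theorem 3:** [*Increasing Weights*] Every instance with $N\ge2$ has a run with $b=1$ that reaches feasibility, in which the weights start at zero and never decrease, and every iterate costs $O(\log N)\cdot\mathrm{OPT}$. Two iterations per meeting suffice. Alternatively, the weight increments can be made arbitrarily small.

*Proof:* See Appendix C. ■

The runs in Theorems 2 and 3 are chosen with knowledge of the whole instance, and they control ties. They show what the algorithm can reach, but they are not distributed rules for choosing weights.

## V. Results

Two explicit examples complement the asymptotic bounds. Both use $b=1$.

### A. Two robots on a planar map

The constant for planar graphs cannot be one. Take the cycle $s_1,g_1,g_2,s_2$ with sides of length 4, and join a hub to each corner by an edge of length 3. The two robots meet once. Meeting at the hub costs 12, and meeting at a corner costs 14.

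Initially both meeting waypoints are corners. Suppose a robot replans with weight $W$ while its partner is at a corner. Choosing the hub has value $6+3W$. Its own endpoint nearest the partner has value at most $4+4W$, and joining the partner has value at most 10. Since
$$\min(4+4W,\,10)<6+3W\qquad\text{for all }W\ge0,$$
the hub is never chosen. Every feasible iterate therefore costs $\tfrac76\mathrm{OPT}$.

### B. Equal weights on a single edge

Raising all weights together can lose a factor $N/4$, however slowly it is done. Let the environment be one unit edge, and let $N=2t$ with $t$ even. Each endpoint is the start and goal, or *home*, of a team of $t$ robots.

Schedule $t/2$ disjoint perfect matchings of *cross* meetings between the teams. Between consecutive ones, schedule two perfect matchings of *internal* meetings in each team. No pair needs to repeat, because the complete graph on $t$ vertices splits into $t-1$ perfect matchings.

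Suppose that at each iteration all weights share a common value $W$. We claim that all internal waypoints stay at home. This holds initially. Suppose a replanned trajectory had a maximal stretch away from home containing $a\ge1$ internal meetings. The stretch contains at most $a$ cross meetings. Moving it home saves length 2 and penalty $aW$, and adds penalty at most $aW$. This contradicts minimality and proves the claim.

In a feasible iterate, each of the $t^2/2$ cross meetings therefore needs its own round trip, so the cost is $t^2$. Moving one whole team across and back costs only $2t$.

## VI. Conclusion

For pairwise rendezvous on graphs, the best ratio that penalty replanning can achieve is governed by the 0-extension gap. No choice of nonnegative weights gives a constant ratio in general, even when polylogarithmically many robots replan together. The choice of weights still matters: equal weights can lose a linear factor, while suitable increasing weights and ties lose only a logarithmic one. It remains open whether a distributed rule can match the upper bounds.

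## VII. Appendix

### A. Proof of Theorem 1

For a nonempty subset $X$ of a finite metric space with metric $\delta$, put
$$h(u)=\delta(u,X),\qquad q(u,v)=\min\{\delta(u,v),\,h(u)+h(v)\}.$$
Choose $\xi$ uniformly in $[0,1)$. The *layers* are $X$ itself and the sets $L_R=\{u:R\le h(u)<2R\}$ for $R\in 2^{\xi+\mathbb Z}$.

**Lemma 1:** $\Pr[u,v\text{ lie in different layers}]\cdot(h(u)+h(v))\le5q(u,v)$.

*Proof:* The left side is at most $h(u)+h(v)$, so it suffices to bound it by $5\delta(u,v)$. Assume $h(u)\le h(v)$. If $h(v)\ge2h(u)$, then $h(u)+h(v)\le3(h(v)-h(u))\le3\delta(u,v)$. Otherwise the probability is
$$\log_2\frac{h(v)}{h(u)}\le\frac{\delta(u,v)}{h(u)\ln2},$$
and $h(u)+h(v)\le3h(u)$. Finally, $3/\ln2<5$. ■

The next lemma keeps the number of robots polynomial. Let $\gamma_0(n)$ be the maximum of $\gamma(Y,K)$ over spaces with at most $n$ points and integer distances at most $8n^2$.

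**Lemma 2:** For $n\ge2$, $\gamma(n)\le55\,\gamma_0(n)$.

*Proof:* Put $\beta=\gamma_0(n)\ge1$. Fix $(Y,\delta)$ and $K$ with $|Y|\le n$, and draw layers with $X=K$.

For each layer $L_R$, join points of $Y$ at distance at most $4R$, and consider a component $C$ that meets $L_R$. Its diameter is at most $4nR$. It contains a nearest terminal of each point of $C\cap L_R$. Let $K'$ be a maximal subset of $K\cap C$ with mutual distances at least $R$. Every point of $C\cap L_R$ is then within $3R$ of $K'$.

Put $\theta=R/(2n)$. On $Y'=K'\cup(C\cap L_R)$, let $\delta'$ be the shortest-path pseudometric for the edge lengths $\theta\lfloor\delta/\theta\rfloor$. A simple path has fewer than $n$ edges, so
$$\delta-R/2\le\delta'\le\delta.$$
In particular, $\delta\le2\delta'$ on $K'$. The values of $\delta'/\theta$ are integers at most $8n^2$. After identifying points at $\delta'$-distance zero, the definition of $\beta$ gives a random retraction $f:Y'\to K'$ with
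$$\mathbb E\,\delta(f(u),f(v))\le2\beta\,\delta(u,v).\tag{2}$$
For $u\in C\cap L_R$, apply (2) with a point $v\in K'$ within $3R$ of $u$. This gives
$$\mathbb E\,\delta(u,f(u))\le3R+6\beta R\le9\beta\,h(u).\tag{3}$$

Use these maps on the sets $C\cap L_R$, and the identity on $K$. Condition on $\xi$. Two terminals keep their distance, and two points in the same layer and component satisfy (2). For any other pair, (3) gives
$$\mathbb E\,\delta(f(u),f(v))\le\delta(u,v)+9\beta\,(h(u)+h(v)).$$
If $u,v\in L_R$ lie in different components, then $h(u)+h(v)<4R<\delta(u,v)$, so this is at most $10\beta\,\delta(u,v)$. Averaging over $\xi$ and using Lemma 1 for different layers gives the bound $(10+45)\beta\,\delta(u,v)$. ■

Now fix $b$ and put $\lambda=\lceil16+12\sigma_b\rceil=O(\log2b)$.

**Lemma 3:** Suppose $X\subseteq M$ contains all starts and goals. Suppose a second metric $\delta$ on $M$ satisfies
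$$d=\delta\ \text{ on }X\times X,\qquad d\ge\delta+\lambda q\ \text{ on }M\times M.\tag{4}$$
Then every waypoint of every iterate of every run lies in $X$.

*Proof:* We use induction on the iterations. Initialization is the case of one robot and zero weights. Let a set $B$ replan while all other waypoints lie in $X$, and suppose a minimizer has a waypoint outside $X$. We construct a better choice.

Form a graph $\Gamma$ whose nodes are the waypoints of the robots in $B$. Join consecutive waypoints of each robot, and join the two waypoints of each meeting within $B$. Give each edge the $\delta$-distance between the positions of its ends.

Sweep through time, keeping the latest waypoint of each robot and adding one new waypoint at a time. This gives a path decomposition of $\Gamma$ with bags of size at most $b+1$. Hence (F3) applies.

Draw random layers. For each layer $L_R$, draw a partition of $\Gamma$ from (F3) with diameter $R$. In each cluster, move all nodes positioned in $L_R$ to a single point of $X$, nearest to one of those nodes. Leave nodes positioned in $X$ in place. A node at $y\in L_R$ moves to a point $x$ with
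$$\delta(x,y)\le R+2R\le3h(y).\tag{5}$$

First consider a meeting with a robot outside $B$, whose waypoint is $z\in X$. Since $q(y,z)=h(y)$, (4) and (5) give
$$d(x,z)=\delta(x,z)\le\delta(y,z)+3h(y)\le d(y,z).$$
So its penalty does not increase.

Next consider an edge of $\Gamma$ whose ends move from $y,y'$ to $x,x'$. By (5), $\delta(x,x')$ exceeds $\delta(y,y')$ by at most $3(h(y)+h(y'))$. An excess can occur in only two cases.

- The ends lie in different layers. By Lemma 1, this contributes at most $15q(y,y')$ in expectation.
- The ends lie in one layer $L_R$ but in different clusters. Given $\xi$, this has probability at most $\min\{1,\sigma_b\delta(y,y')/R\}$, and $h(y)+h(y')<4R$. This contributes at most $12\sigma_b\,q(y,y')$.

Therefore
$$\mathbb E\,d(x,x')\le\delta(y,y')+(\lambda-1)q(y,y')\le d(y,y')-q(y,y').$$

No term of the objective increases in expectation, whatever the nonnegative weights are. Some trajectory edge joins a point of $X$ to a point outside $X$. It has $q>0$, so its expected length strictly decreases. This contradicts minimality. ■

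We now build the instance.

*1) The gap instance.* Put $\Phi=8n^2$, and take $(Y,\delta)$ and $K$ attaining $\gamma_0(n)$. Scale the maximizing weights in (1) so that $\sum w_{uv}\delta(u,v)=n^2\Phi$. Let $H$ be the multigraph on $Y$ with $\lceil w_{uv}\rceil$ copies of each pair $uv$, and let $m$ be its number of edges. Put
$$F=\sum_{uv\in E(H)}\delta(u,v),\qquad Z=\min_f\sum_{uv\in E(H)}\delta(f(u),f(v)).$$
Rounding up adds at most $n^2\Phi$ to the first sum and cannot decrease the second. Hence
$$1\le m\le F\le16n^4,\qquad Z\ge\gamma_0(n)F/2.\tag{6}$$

*2) The environment.* Join every pair $u,v\in Y$ by its own corridor, a path of unit edges. If both ends are terminals, the corridor is *short* and has $\delta(u,v)$ edges. Otherwise it is *long* and has $(\lambda+1)\delta(u,v)$ edges. Let $X$ consist of $K$ and all vertices on short corridors.

Extend $\delta$ to $M$ as the shortest-path metric in which short edges have length 1 and long edges have length $1/(\lambda+1)$. By the triangle inequality this agrees with $\delta$ on $Y$. Also, $d\le(\lambda+1)\delta$.

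We check (4). A simple path between points of $X$ uses long edges only in stretches from one terminal to another. Each stretch can be replaced by a short corridor without increasing the $\delta$-length. So $d=\delta$ on $X$, and these distances are attained along short corridors.

The $d$-length of any path from $u$ to $v$ is its $\delta$-length plus $\lambda$ times the $\delta$-length of its long edges. If the path has no short edge, its long edges total at least $\delta(u,v)$. Otherwise, those before the first short edge and after the last total at least $h(u)+h(v)$. This proves (4).

*3) The robots.* Number the edge ends of $H$ by $j=0,\dots,2m-1$, and let $v(j)$ be the vertex at end $j$. Choose a prime $p$ with $2m\Phi\le p\le4m\Phi$, and fix a terminal $z_0$.

There are $p^2$ consecutive rounds, indexed by $(a,a')\in\mathbb F_p^2$. In each round one robot is assigned to each end, as follows.

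- If $v(j)\notin K$, create $p$ robots $(j,y)$, $y\in\mathbb F_p$, with start and goal $z_0$. Round $(a,a')$ uses robot $(j,aj+a')$.
- If $v(j)\in K$, each round uses a new robot with start and goal $v(j)$.

In each round, the robots of every two ends at the same nonterminal vertex meet. Then the robots at the two ends of each edge meet.

Two points with distinct first coordinates lie on exactly one line over $\mathbb F_p$. So two robots share at most one round. They meet at most once in that round, because $H$ has no loops. Assumption 1 therefore holds. The number of robots is at most
$$2mp^2\le32m^3\Phi^2\le2^{23}n^{16}.$$

*4) A cheap plan.* Send each robot $(j,y)$ to $v(j)$ at the beginning, and back to $z_0$ at the end. This costs at most $4mp(\lambda+1)\Phi\le2(\lambda+1)p^2$. Meetings at a common vertex are then free. For each edge meeting, one robot makes a round trip along the corridor, at a total cost of at most $2(\lambda+1)F$ per round. Thus
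$$\mathrm{OPT}\le4(\lambda+1)p^2F.\tag{7}$$

*5) Reachable plans are expensive.* By Lemma 3, every feasible iterate has all its waypoints in $X$. We bound the cost of any such feasible plan.

Delete one uniformly random edge from each short corridor. Map each point of $X$ to the terminal it remains attached to along short edges. The ends of each short edge are mapped to points at expected distance 1. The map therefore preserves feasibility and does not increase the expected cost. So we may assume that all waypoints lie in $K$, where $d=\delta$.

Fix a round. For the robot at end $j$, let $x_j\in K$ be its last waypoint before the round. Let $\ell_j$ be the length of its trajectory from $x_j$ to its last waypoint in the round. If the robots at ends $j$ and $j'$ meet, then
$$\delta(x_j,x_{j'})\le\ell_j+\ell_{j'}.\tag{8}$$

Define a retraction $f$ as follows. At a nonterminal vertex $v$, choose an end $j$ at $v$ with least $\ell_j$, and put $f(v)=x_j$. Map isolated nonterminal vertices arbitrarily. Every end $j$ then satisfies
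$$\delta(f(v(j)),x_j)\le2\ell_j.$$
At a nonterminal vertex this follows from (8). At a terminal it holds because the robot is new, so $x_j=v(j)$.

For an edge with ends $j,j'$, another use of (8) gives
$$\delta\big(f(v(j)),f(v(j'))\big)\le3(\ell_j+\ell_{j'}).$$
Summing over edges gives $Z\le3\sum_j\ell_j$. Different rounds use disjoint parts of the trajectories, so the plan costs at least $p^2Z/3$.

A feasible plan of cost zero would have all its waypoints in $K$, so $\mathrm{OPT}>0$. By (6), (7) and Lemma 2, the cost of any feasible iterate divided by $\mathrm{OPT}$ is at least
$$\frac{Z}{12(\lambda+1)F}\ge\frac{\gamma_0(n)}{24(\lambda+1)}\ge\frac{\gamma(n)}{1320(\lambda+1)}.$$
This proves Theorem 1. ■

### B. Proof of Theorem 2

*1) Pinning.* Moving one waypoint a distance $\ell$ increases a trajectory's length by at most $2\ell$. So if a meeting has weight 3, every minimizer copies the partner's waypoint there.

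We say that robot $r$ *pins* a set $S$ of its meetings when it replans with weight 3 on $S$ and weight 0 on its other meetings. Its minimizers are exactly the shortest trajectories through its start, the copied waypoints and its goal. Between two consecutive such points, the free waypoints may all be set to either one.

In particular, $r$ can *hold* $z$, meaning that it places all its meeting waypoints at $z$, in two situations:

- $z\in\{s_r,g_r\}$ and $r$ pins nothing;
- $r$ pins a single meeting at which its partner is at $z$.

*2) The target plan.* Join two robots if they meet. The components of this graph can be treated separately, so assume it is connected. Let $K$ be the set of starts and goals, and let $Y$ be the set of all waypoints of an optimal plan. Then $|Y|\le2N+\binom N2\le N^2$.

Applying a suitable retraction to the optimal plan gives a feasible plan with waypoints in $K$. Its trajectory lengths $\ell_i$ satisfy $\sum_i\ell_i\le\gamma(Y,K)\,\mathrm{OPT}$.

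Choose a rooted spanning tree of the robots. For each non-root robot $i$, move its meeting with its parent to the nearer of $s_i$ and $g_i$. This moves two waypoints by at most $\ell_i/2$ each, so it adds at most $2\ell_i$ to the cost. Call the resulting meeting locations *targets*. The target plan costs at most $3\gamma(Y,K)\,\mathrm{OPT}$.

*3) Reaching the targets.* We process the meetings one at a time, taking all non-tree meetings first. After each is processed, both participants of every processed meeting will be at its target.

Let $\tau$ be a non-tree meeting of robots $i$ and $j$, with target $z$. Take a tree path $r_0,\dots,r_t=i$ from a robot $r_0$ whose start or goal is $z$, and proceed as follows.

1. Robot $r_0$ holds $z$.
2. For $u=1,\dots,t$, robot $r_u$ holds $z$ by pinning its meeting with $r_{u-1}$. Then $r_{u-1}$ pins its processed meetings.
3. Robot $j$ pins its processed meetings together with $\tau$. Then robot $i$ does the same.

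Holding $z$ overwrites a robot's processed waypoints, so we must check that they are restored. At most two robots are holding at any moment. If there are two, they are adjacent in the tree. By Assumption 1, their only meeting is then a tree meeting, which is unprocessed. Likewise, in step 3 the only meeting of $j$ with the holding robot $i$ is $\tau$.

So whenever a processed meeting is pinned, the partner is at its target. The invariant is therefore restored, and it now includes $\tau$.

A tree meeting has its target at the start or goal of the child $i$. The same procedure applies with $t=0$.

Each meeting takes at most $2N+1$ iterations, which gives $O(N^3)$ in total. The cost bounds follow from $\gamma(Y,K)\le\gamma(N^2)$ and (F1). ■

### C. Proof of Theorem 3

*1) The target plan.* Form a graph with one node for each meeting and separate *root* nodes for each robot's start and goal. Join consecutive nodes along each trajectory, and place the nodes as in an optimal plan. There are $O(N^2)$ locations. By (F4), some ultrametric $\hat d\ge d$ on them gives the edges a total length of $O(\log N)\cdot\mathrm{OPT}$.

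Scan the edges in nondecreasing order of $\hat d$-length, as in Kruskal's algorithm [9]. Keep an edge if it joins two different components that do not both contain a root. Each tree of the final forest contains exactly one root. Let the target of a node be the location of its root.

Consider an edge $uv$ between different trees. When it was scanned, $u$ and $v$ were already joined to their roots by edges of length at most $\hat d(u,v)$. By the ultrametric inequality, their targets are within $\hat d(u,v)$ of each other. Edges within one tree have equal targets at both ends. The target plan therefore costs $O(\log N)\cdot\mathrm{OPT}$.

*2) Reaching the targets.* Process each meeting after its parent in the forest. Keep weight 3 on processed meetings and weight 0 on the others. As before, we maintain that both participants of each processed meeting are at its target.

Let $\tau$ be the next meeting. Its parent is adjacent to it along the trajectory of one participant $i$, and is a start, a goal or a processed meeting. Robot $i$ replans with the current weights. By the description of pinning in Appendix B, it can break ties so that its waypoint at $\tau$ equals the parent's, which is the target of $\tau$.

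Now raise the weight of $\tau$ to 3, in one step or in arbitrarily small increments. Let the other participant replan after each increase. Its processed waypoints stay at their targets, and at weight 3 it also copies the target of $\tau$. The invariant is maintained, so the run ends at the target plan.

*3) Cost of the iterates.* At every iteration, each partner with positive weight is at the target of the corresponding meeting. The replanning robot's target trajectory therefore has zero penalty, so the trajectory it chooses is no longer than its target trajectory. The same holds for the initial shortest trajectories. Every iterate thus costs at most as much as the target plan. ■
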